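# Escaping Spurious Stationary Points Is Undecidable for Matrix Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent can be held near a spurious stationary point for any finite number of steps. We show that when the kernel acts on the eigenvalues of a matrix, no algorithm can tell whether the method ever escapes, even for polynomial objectives. We work on products of $2\times2$ density matrices, some of them diagonal. The kernels have gradients that blow up at most polynomially, as the von Neumann entropy and the log-determinant do. Given such a kernel, a compact set of interior starting points and a recursively enumerable set $\mathcal H$, we construct polynomials $f_N$ of fixed, though large, degree and dimension. With exact gradients and sufficiently small nonsummable step sizes, mirror descent decreases $f_N$ monotonically. It approaches the global minimum if $N\in\mathcal H$. Otherwise its stationarity gap stays above a constant, and all its accumulation points are spurious. The same dichotomy holds for matrix multiplicative weights started at the maximally mixed state. The proof shows that, near spurious stationary points, this descent method can follow any robustly bounded polynomial differential equation with exponentially decaying error.

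## 1. Introduction

We consider smooth, possibly nonconvex problems
$$\min_{x\in\mathcal X} f(x),\tag{P}$$
where $\mathcal X$ is compact and convex. Mirror descent [5] is the Bregman proximal-type method with a linear surrogate:
$$x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle\nabla f(x^k),x\rangle+\frac1{t_k}D_h(x,x^k)\Big\}.\tag{1.1}$$
Here $t_k$ is the step size and $D_h$ is the Bregman divergence of a kernel $h$. For vectors, the usual kernels are separable: $h(x)=\sum_i\varphi(x_i)$. For matrices, one applies $\varphi$ to the eigenvalues. The choice $\varphi(\lambda)=\lambda\log\lambda$ then gives matrix multiplicative weights [4, 16].

Chen, Li and So [10] observed that a kernel whose gradient blows up at the boundary creates *spurious stationary points*, which the update treats as stationary although they are not. They proved that a suitable starting point keeps the iterates near such a point for any prescribed finite time.

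Later work studies longer horizons. Anagnostides et al. [1] obtain exponential delays from the uniform starting point in potential games. For $C^\infty$ objectives, Ding and Toh [12] construct non-stationary accumulation points of entropic mirror descent. Anagnostides et al. [2] construct a $C^\infty$ objective on which continuous-time follow-the-regularized-leader keeps a large gap forever. They also prove convergence for analytic objectives on polytopes, with Euclidean regularization. For subanalytic objectives, convergence of the iterates is established in [9, 11] for the Shannon entropy and related separable kernels. These results suggest that spurious points can only delay the method when the objective is a polynomial. *Does this remain true for matrix kernels, and if it does not, can one recognize the problems on which the method escapes?*

We answer both parts in the negative. For each admissible kernel and each compact set of interior starting points, we construct a one-parameter family of polynomials with the following property. With small nonsummable steps, mirror descent either approaches the global minimum or accumulates only at spurious points, and no algorithm decides which case occurs (Theorem 7). The result covers matrix multiplicative weights with its standard initialization and a constant step size (Corollary 8).

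This bears on a program proposed in [10]: find a residual $R$ that is guaranteed to decrease along the iterates and that satisfies, for every convergent interior sequence,
$$\boxed{\ \lim_{k\to\infty}R(x^k)=0\iff\lim_{k\to\infty}x^k\text{ is stationary for (P)}.\ }\tag{Q}$$
On our family, for *every* residual satisfying (Q), it is undecidable whether $R(x^k)\to0$ along mirror descent. Projected gradient descent finds $\epsilon$-stationary points of the whole family in $O(\epsilon^{-2})$ steps.

Learning dynamics are known to simulate computation in other settings. Replicator dynamics are Turing complete in general matrix games [3], and online gradient descent can encode polynomial-space computation [8]. Those dynamics need not decrease one fixed function. Ours decreases one fixed polynomial at every step.

**Main technical novelty.** A $2\times2$ density matrix is a point of a disc. Near the boundary circle, the length of its dual vector acts as a friction coefficient for motion along the circle. An objective term that vanishes on the circle can change this length at a prescribed rate, at almost no cost in objective value. We pull several discs along by springs. The elongation of each spring is then proportional to its friction coefficient. Interior variables read the elongations and feed them back into the rates. This loop need not be a gradient system, and it can realize any polynomial vector field whose approximate solutions stay bounded (Theorem 5).

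To obtain undecidability, we combine it with the Diophantine methods of [14, 15] and a restart scheme that removes accumulated errors. To keep the gap large, we borrow a device from [2]: coordinates whose current gradient favors them while their cumulative gradient does not.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb D\subset\mathbb R^2$ is the closed unit disc, and $\mathbf e_2=(0,1)$. The stationarity gap is
$$\operatorname{Gap}(x):=\max_{x'\in\mathcal X}\langle\nabla f(x),x-x'\rangle.$$
It is continuous and vanishes exactly at stationary points, so it satisfies (Q).

## 2. Assumptions and justification

We first describe the kernels.

**Definition 1.** A function $\psi:(-1,1)\to\mathbb R$ is a *profile* if

1. $\psi$ is even and $C^2$, with $\inf\psi''>0$;
2. $\psi'(\varrho)\to\infty$ as $\varrho\to1$;
3. $\psi'(\varrho)\le C(1-\varrho)^{-1/\alpha}$ on $[0,1)$ for some $C>0$ and $\alpha\in(0,1]$.

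**Assumption 1 (Problem (P)).** The feasible set is $\mathcal X=\mathbb D^{n_1}\times[-1,1]^{n_2}$. The kernel is $h(x)=\sum_j\psi(\|x_j\|)$, where $\psi$ is a profile and $x_j$ ranges over the disc and segment blocks. The objective is a polynomial.

This is the simplest matrix version of the separable setting. A point $(\xi_1,\xi_2)\in\mathbb D$ represents the density matrix
$$\frac12\begin{pmatrix}1+\xi_1&\xi_2\\ \xi_2&1-\xi_1\end{pmatrix},$$
whose eigenvalues are $(1\pm\|\xi\|)/2$. A segment represents the diagonal density matrices. Applying $\varphi$ to the eigenvalues gives
$$\psi(\varrho)=\varphi\big(\tfrac{1+\varrho}2\big)+\varphi\big(\tfrac{1-\varrho}2\big).$$
Appendix A lists common kernels that yield profiles.

**Assumption 2 (Step sizes).** Gradients are exact, $0<t_k\le\bar t$, and $\sum_kt_k=\infty$. Each theorem supplies its own $\bar t\le1$.

**Lemma 2.** *Under Assumption 1, $h$ is strongly convex. Put $\rho=(\psi')^{-1}$ and $y^k=\nabla h(x^k)$. From an interior starting point, (1.1) is equivalent to*
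$$y^{k+1}=y^k-t_k\nabla f(x^k),\qquad x_j^k=\rho(\|y_j^k\|)\,\frac{y_j^k}{\|y_j^k\|},\tag{2.1}$$
*with $x_j^k=0$ when $y_j^k=0$. Moreover, $1-\rho(r)=O(r^{-\alpha})$. If $\bar t$ is small enough in terms of $\psi$ and a Lipschitz constant of $\nabla f$, then*
$$f(x^{k+1})\le f(x^k)-\frac1{2t_k}D_h(x^{k+1},x^k).\tag{2.2}$$

We call $y^k$ the *dual vector*. A *run* is an infinite sequence generated by (2.1) under Assumption 2.

## 3. Main results

The following definition expresses the notion of [10] in terms of faces, so that it also applies to matrices.

**Definition 3 (Spurious stationary points).** A point $x\in\mathcal X$ is a *spurious stationary point* if $\langle\nabla f(x),\cdot\rangle$ is constant on the smallest face of $\mathcal X$ containing $x$, but $\operatorname{Gap}(x)>0$.

Our first theorem describes the motion that is possible near these points.

**Definition 4.** Let $V$ be a vector field on $\mathbb R^m$ and let $\zeta^0\in\mathbb R^m$. A *$\delta$-solution* of $(V,\zeta^0)$ is a locally Lipschitz path $\zeta$, defined on an interval starting at $0$, such that
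$$\|\zeta(0)-\zeta^0\|\le\delta,\qquad\|\zeta'(\tau)-V(\zeta(\tau))\|\le\delta e^{-\tau}\quad\text{for almost every }\tau.$$

**Theorem 5 (Universality).** *Let $\psi$ be a profile and $V$ a polynomial vector field on $\mathbb R^m$. Let $\delta>0$, and suppose that all $\delta$-solutions of $(V,\zeta^0)$ stay in one bounded set. Put $\mathcal X=\mathbb D^{m+3}\times[-1,1]^{m+7}$, and let $\mathcal K\subset\operatorname{int}\mathcal X$ be compact. There are a polynomial $f$, an affine map $\Pi$ into $\mathbb R^m$, and $\bar t>0$ such that every run from $\mathcal K$ satisfies (2.2) and the following.*

1. *$\operatorname{Gap}(x^k)\ge\frac12$ for all $k$, and every accumulation point is spurious.*
2. *There are a $\delta$-solution $\zeta$ on $[0,\infty)$ and times $\tau_k\uparrow\infty$, with $\tau_{k+1}-\tau_k\to0$, such that $\|\Pi(x^k)-\zeta(\tau_k)\|\le\delta e^{-\tau_k}$ for all large $k$.*

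**Remark 6.** By (2.2), the Bregman residual $D_h(x^{k+1},x^k)/t_k$ is summable. It therefore signals convergence even when the iterates follow, for example, the Lorenz system (Appendix F).

We now let the vector field carry out a search, and connect its outcome to an exit.

**Theorem 7 (Hardness).** *Let $\psi$ be a profile, and let $\mathcal H\subseteq\{1,2,\dots\}$ be recursively enumerable. There is a set $\mathcal X$ as in Assumption 1 with the following property. For every compact $\mathcal K\subset\operatorname{int}\mathcal X$, there are $\bar t>0$ and polynomials $f^{(0)},f^{(1)}$ with rational coefficients such that, for every integer $N\ge1$, the objective*
$$f_N=f^{(0)}+\frac1Nf^{(1)}$$
*has minimum $0$ on $\mathcal X$, and every run from $\mathcal K$ satisfies (2.2) and the following.*

1. *If $N\in\mathcal H$, then $f_N(x^k)\to0$ and $\operatorname{Gap}(x^k)\to0$.*
2. *If $N\notin\mathcal H$, then $f_N(x^k)\ge1$ and $\operatorname{Gap}(x^k)\ge\frac12$ for all $k$, and every accumulation point is spurious.*

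*In particular, when $\mathcal H$ is the halting set, no algorithm decides from $N$ which alternative holds.*

For the von Neumann entropy, a single density matrix suffices.

**Corollary 8 (Matrix multiplicative weights).** *For every recursively enumerable $\mathcal H$, there are $n$, a rational $t>0$, and rational polynomials $F^{(0)},F^{(1)}$ in the entries of a real symmetric $n\times n$ matrix with the following property. Put $F_N=F^{(0)}+F^{(1)}/N$. On $\{X\succeq0:\operatorname{tr}X=1\}$, the minimum of $F_N$ is $0$, and the iteration*
$$X^0=I/n,\qquad X^{k+1}=\frac{\exp(\log X^k-t\nabla F_N(X^k))}{\operatorname{tr}\exp(\log X^k-t\nabla F_N(X^k))}$$
*never increases $F_N$ and satisfies the dichotomy of Theorem 7.*

**Remark 9.** Let $\mathcal H$ be the halting set.

(i) Suppose that $R$ satisfies (Q). Passing to convergent subsequences shows that $R(x^k)\to0$ if $N\in\mathcal H$, and $\liminf_kR(x^k)>0$ otherwise. The conclusion is thus independent of the choice of a valid residual.

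(ii) Even on the instances where the iteration of Corollary 8 succeeds, no computable function of $N$ bounds the time needed to reach gap $\frac14$. The iterates can be computed to any precision, so such a bound would decide $\mathcal H$.

(iii) The gradients of the $f_N$ have a common Lipschitz constant $L$. Projected gradient descent with step $1/L$ satisfies $\operatorname{Gap}(x^{k+1})\le2L\operatorname{diam}(\mathcal X)\|x^{k+1}-x^k\|$ and $\sum_k\|x^{k+1}-x^k\|^2=O(1)$. It therefore reaches gap $\epsilon$ in $O(\epsilon^{-2})$ steps, uniformly in $N$.

(iv) The set $\mathcal K$ is chosen before the objective. It may contain the center and 99% of the volume of $\mathcal X$.

## 4. Closing remark

For matrix kernels, monotone descent on a polynomial neither guarantees escape from spurious points nor makes escape decidable. The results have limits. They concern the linear surrogate with exact gradients. They need curved blocks, so they do not apply to the coordinate-separable kernels of [9, 10, 11]. The degree and dimension are fixed but large, and we have not estimated them. The main question left open is the following.

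*Is escape already undecidable for matrix multiplicative weights on quadratic objectives?*

---

Appendix A checks the assumptions and proves Lemma 2. Appendix B realizes a vector field near the boundary, and Appendix C brings the iterates there. Appendix D constructs the field used for undecidability. Appendix E proves the main results, and Appendix F gives an example.

## Appendix A. Justification of assumptions

**Example 1.** Direct differentiation shows that the following kernels give profiles.

- The Shannon entropy gives $\psi'=\operatorname{artanh}$. The Fermi–Dirac entropy gives twice this profile.
- The Burg entropy gives $\psi(\varrho)=-\log(1-\varrho^2)$, up to a constant.
- The functions $\varphi(\lambda)=-\lambda^\beta$ with $0<\beta<1$ give profiles with $\alpha=1$.
- The functions $\varphi(\lambda)=\lambda^{-\beta}$ with $\beta>0$ give profiles with $\alpha=1/(1+\beta)$.
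- The Hellinger function $\psi(\varrho)=-\sqrt{1-\varrho^2}$ is a profile.

**Proof of Lemma 2.** Let $c=\inf\psi''$. The function $\psi(\varrho)-c\varrho^2/2$ is even and convex, so its composition with the norm is convex. Hence $h$ is $c$-strongly convex.

On each block, $\nabla h$ preserves directions and maps the radius $\varrho$ to $\psi'(\varrho)$. It is therefore a bijection from $\operatorname{int}\mathcal X$ onto the whole space, and (2.1) is the optimality condition of (1.1). Definition 1(3) gives $1-\rho(r)\le(C/r)^\alpha$.

Finally, comparing $x^{k+1}$ with $x^k$ in (1.1) gives $\langle\nabla f(x^k),x^{k+1}-x^k\rangle\le-D_h(x^{k+1},x^k)/t_k$. If $\nabla f$ is $L$-Lipschitz, the Taylor remainder of $f$ is at most $(L/c)D_h(x^{k+1},x^k)$. Thus (2.2) holds when $\bar t\le c/(2L)$. ∎

## Appendix B. Dynamics near the boundary

Fix an integer $p\ge9+12/\alpha$; in particular $p\ge21$. By Lemma 2, a block whose dual vector has norm at least a constant times $a^{9-p}$ lies within $O(a^{12})$ of its boundary.

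### B.1. One step

Let $\widetilde V$ be a polynomial vector field on $\mathbb R^d$, and put
$$K=\Big[\frac1{4d},\frac1{2d}\Big]^d,\qquad g_j(z)=pz_j+\widetilde V_j(z)\quad(1\le j\le d),\qquad g_0=p-\sum_{j=1}^dg_j.$$
Take discs $x_0,\dots,x_d$ and segments $z_1,\dots,z_d$. Write $u_j$ for the second coordinate of $x_j$, and define
$$M=\frac{u_0^4}4+\frac12\sum_{j=1}^d\Big[(u_j-u_0)^2+(u_j-u_0-u_0^3z_j)^2\Big]+\frac{u_0^2}2\sum_{j=0}^d(1-\|x_j\|^2)\,g_j(z).\tag{B.1}$$
The first term pulls disc $0$. The two squares are the springs and their sensors. The last term controls the lengths of the dual vectors.

Let $y_j\ne0$ be the dual vector of $x_j$, and set
$$r_j=\|y_j\|,\quad\hat y_j=\frac{y_j}{r_j},\quad v_j=\langle\hat y_j,\mathbf e_2\rangle,\quad r=\sum_{j=0}^dr_j,\quad a=v_0,\quad w_j=\frac{r_j}r,\quad q_j=\frac{v_j-a}{a^3}.$$
The vectors $w$ and $q$ have coordinates $j=1,\dots,d$. Given a small $a_*>0$, call a state *regular* if
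$$0<a\le a_*,\qquad w\in K,\qquad\|q-w\|\le a,\qquad\|z-q\|_\infty\le a^2,\qquad\tfrac12\le ra^p\le2.$$
Below, constants in $O(\cdot)$ depend only on the fixed data and on $C_0$. They do not depend on $a_*$, the state or the step size. They are uniform over fields of bounded degree with bounded coefficients.

**Lemma 10.** *Fix $C_0$, and let $a_*$ be sufficiently small. At a regular state, change the dual vector by $-t(\nabla M+\xi)$, where $0<t\le1$ and $\|\xi\|\le C_0a^9$. Put $\theta=ta^2/r$. The new state satisfies*
$$a^+=a\big(1-\theta+O(\theta a)\big),\qquad r^+=r\big(1+p\theta+O(\theta a)\big),\qquad w^+=w+\theta\big(\widetilde V(w)+O(a)\big),\tag{B.2}$$
*together with $\|q^+-w^+\|\le a^+$ and $\|z^+-q^+\|_\infty\le(a^+)^2$.*

**Proof.** We have $w_0\ge\frac12$, $r_j\ge a^{-p}/(8d)$ and $\theta\le2ta^{p+2}$. Hence $x_j=\hat y_j+O(a^{12})$ and $u_j=v_j+O(a^{12})$. Also $v_j=O(a)$.

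Put $\Delta_j=q_j-w_j$ for $j\ge1$, and $\Delta_0=-\sum_{j\ge1}\Delta_j$. Let $D_j$ be the derivative with respect to $u_j$ of (B.1) without its last term. For $j\ge1$,
$$D_j=a^3(2q_j-z_j)+O(a^{12})=a^3\big(q_j+O(a^2)\big),$$
while
$$D_0=u_0^3-\sum_{j\ge1}D_j-3u_0^2\sum_{j\ge1}z_j(u_j-u_0-u_0^3z_j).$$
Thus $D_j=a^3(w_j+\Delta_j+O(a^2))$ for every $j\ge0$. The last term of (B.1) contributes $-a^2g_j(z)\hat y_j+O(a^{12})$ to $\nabla_{x_j}M$. Therefore
$$y_j^+-y_j=t\big[a^2g_j(z)\hat y_j-a^3(w_j+\Delta_j)\mathbf e_2+O(a^5)\big].$$

As functions of $y_j$, the quantities $r_j$ and $v_j$ have gradients $\hat y_j$ and $(\mathbf e_2-v_j\hat y_j)/r_j$. Their Hessians are $O(1/r_j)$ and $O(1/r_j^2)$. The gradient of $v_j$ is orthogonal to $\hat y_j$. Taylor expansion gives
$$r_j^+=r_j+ta^2\big(g_j(z)+O(a^2)\big),\qquad v_j^+=v_j-\theta a\Big(1+\frac{\Delta_j}{w_j}+O(a^2)\Big).\tag{B.3}$$
Since $\sum_jg_j=p$ and $g_j(z)-pw_j=\widetilde V_j(w)+O(a)$ for $j\ge1$, this proves (B.2).

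Subtracting the equation for $v_0^+$ from that for $v_j^+$ yields
$$q^+=q-\theta a^{-2}B(q-w)+O(\theta),\qquad B=\operatorname{diag}(1/w_j)_{j=1}^d+\frac{\mathbf 1\mathbf 1^\top}{w_0}.$$
The matrix $B$ is symmetric with eigenvalues in $[1,6d]$, and $\theta a^{-2}\le2a^p$. Hence, for small $a_*$,
$$\|q^+-w^+\|\le(1-\theta a^{-2})a+O(\theta)\le a-2\theta a\le a^+.$$
We also obtain $\|q^+-q\|=O(\theta/a)=O(ta^{p+1})$.

Finally, $\partial_{z_j}M=a^6(z_j-q_j)+O(a^{12})$. The coordinate $z_j$ lies in a fixed compact subset of $(-1,1)$. By the mean value theorem,
$$z_j^+=z_j-t\kappa_j\big(a^6(z_j-q_j)+O(a^9)\big),$$
where $\kappa_j$ is a value of $\rho'$ lying between two positive constants. Consequently,
$$|z_j^+-q_j^+|\le(1-t\kappa_ja^6)a^2+O(ta^9)\le a^2-4\theta a^2\le(a^+)^2.\qquad∎$$

### B.2. Following a vector field with a persistent gap

Let $(V,\zeta^0)$ and $\delta$ be as in Theorem 5. Decreasing $\delta$, assume that $\delta\le1/100$.

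Append to $V$ two coordinates that rotate at angular speed $\Omega=16(p+2)$, starting at $(1,0)$. Put $d=m+2$. For the rest of this appendix, $(V,\zeta^0)$ denotes the extended system. Along any $\delta$-solution, the two new coordinates stay within $2\delta$ of $(\cos\Omega\tau,\sin\Omega\tau)$. All $\delta$-solutions therefore still lie in one compact set.

Choose a rational affine bijection $\Phi$ of $\mathbb R^d$ such that $\Phi(\operatorname{int}K)$ contains this set. In (B.1), use the field $\widetilde V=(D\Phi)^{-1}V\circ\Phi$. Let $\ell_1,\dots,\ell_4$ be the four functions $1\pm2\Phi_{d-1}(z)$ and $1\pm2\Phi_d(z)$. Add segments $b_1,\dots,b_4$, with dual variables $\eta_1,\dots,\eta_4$, and define
$$G=M+\sum_{i=1}^4(1+b_i)\,\ell_i(z).\tag{B.4}$$
The coordinates $b_i$ are the device borrowed from [2].

Let $\mathcal E$ be the set of interior states satisfying
$$\begin{gathered}a_*/2<a<a_*,\qquad\|\Phi(w)-\zeta^0\|<\delta,\qquad\|q-w\|<a,\qquad\|z-q\|_\infty<a^2,\\|ra^p-1|<a,\qquad\eta_i<-a^{-p-2}\quad(1\le i\le4).\end{gathered}$$
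This set is open. It is nonempty, because one may prescribe $r=a^{-p}$ and $z=q=w=\Phi^{-1}(\zeta^0)$.

**Proposition 11.** *Fix $C_0$, and let $a_*$ be sufficiently small. Start in $\mathcal E$. Suppose that each step $l<k$ changes the dual vector by $-t_l(\nabla G+\xi^l)$, where $0<t_l\le1$ and $\|\xi^l\|\le C_0a_l^9$. Let $\theta_l$ be as in Lemma 10, and put $\tau_k=\sum_{l<k}\theta_l$. Then states $0,\dots,k$ are regular, and the following hold.*

(a) *We have $a_k=a_0e^{-\tau_k}(1+O(a_0))$ and $a_k^{-p-2}\le a_0^{-p-2}+O(\sum_{l<k}t_l)$. For $l<k$,*
$$t_l=(1+O(a_0))\,a_0^{-p-2}\int_{\tau_l}^{\tau_{l+1}}e^{(p+2)\tau}\,d\tau.\tag{B.5}$$

(b) *The piecewise affine path with $\zeta(\tau_l)=\Phi(w^l)$ is a $\delta$-solution on $[0,\tau_k]$, and $\|\Phi(z^k)-\zeta(\tau_k)\|=O(a_k)$.*

(c) *We have $1+b_i^k=O(a_k^{12})$ for each $i$, and $\min_i\ell_i(z^k)\le-\frac13$.*

**Proof.** We use induction on $k$; the case $k=0$ follows from the definition of $\mathcal E$. By (c) at earlier indices, the sum in (B.4) contributes $O(a_l^{12})$ to the gradient in $z$. Lemma 10, with $C_0+1$ in place of $C_0$, therefore applies to every step $l<k$.

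By (B.2), $a_l-a_{l+1}\ge\theta_la_l/2$. Hence $\sum_l\theta_la_l\le2a_0$. Taking logarithms in (B.2) and summing shows that, at every index up to $k$,
$$a=a_0e^{-\tau}(1+O(a_0)),\qquad ra^p=1+O(a_0).$$
Thus $\theta_l=t_la_l^{p+2}(1+O(a_0))$. This gives (B.5), and also $a_{l+1}^{-p-2}-a_l^{-p-2}=O(t_l)$. Part (a) follows.

By (B.2), the interpolating path satisfies $\zeta'=V(\zeta)+O(a_0e^{-\tau})$. For small $a_*$, it is a $\delta$-solution. Hence $w^k\in K$, by the choice of $\Phi$. Together with Lemma 10, this shows that state $k$ is regular and proves (b).

The last two coordinates of $\Phi(z^k)$ lie within $2\delta+O(a_0)$ of the unit circle. One of them has absolute value at least $\frac23$, so $\min_i\ell_i(z^k)\le-\frac13$.

For $\tau\in[\tau_l,\tau_{l+1}]$, the value $\ell_i(z^l)$ is within $4\delta+O(a_0)$ of $1+2\cos(\Omega\tau+\phi_i)$, where $\phi_i$ is a fixed phase. Write $P=p+2$. By (B.5),
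$$\eta_i^0-\eta_i^k\ge a_0^{-P}\int_0^{\tau_k}e^{P\tau}\Big(\frac12+2\cos(\Omega\tau+\phi_i)\Big)d\tau\ge a_0^{-P}\Big(\frac{e^{P\tau_k}-1}{2P}-\frac{4e^{P\tau_k}}\Omega\Big).$$
Since $\Omega=16P$ and $\eta_i^0<-a_0^{-P}$, we obtain
$$\eta_i^k\le-\frac{a_0^{-P}e^{P\tau_k}}{4P}\le-a_k^{-p}.$$
Thus $1+b_i^k=O(a_k^{12})$, with a constant depending only on $\psi$. ∎

By (B.5), if the hypotheses hold at every step and $\sum_lt_l=\infty$, then $\tau_k\to\infty$ and $a_k\to0$.

## Appendix C. Reaching the boundary regime

One additional segment moves any compact set of starting points into $\mathcal E$. Its influence then fades.

**Lemma 12.** *Let $\mathcal X'$ be a product of discs and segments, and let $\mathcal E\subset\operatorname{int}\mathcal X'$ be open and nonempty. Let $\mathcal K\subset\operatorname{int}(\mathcal X'\times[-1,1])$ be compact, and let $\varepsilon>0$. Let $\mathcal F$ be a family of polynomials on $\mathcal X'$ with uniformly bounded gradients. There are $\bar t>0$ and a rational polynomial $S(x,c)$, nonnegative on $\mathcal X'\times[-1,1]$ and with $S(\cdot,1)=0$, such that the following holds.*

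*For every $F\in\mathcal F$ and every run on $F+S$ from $\mathcal K$, we have $c^k\to1$, and there is $k_0$ with*
$$x^{k_0}\in\mathcal E,\qquad\operatorname{Gap}(x^k,c^k)\ge1\quad(k\le k_0),\qquad\|\nabla_xS(x^k,c^k)\|\le\frac{\varepsilon}{1+\sum_{l=k_0}^{k-1}t_l}\quad(k\ge k_0).$$

**Proof.** Choose a rational point $\bar x\in\mathcal E$. By strong convexity, for some $\epsilon_1>0$ the set $\mathcal B=\{x:D_h(\bar x,x)\le\epsilon_1\}$ lies in a closed ball contained in $\mathcal E$. Choose $0<c_0<c_1<1$ with $c<c_0$ on $\mathcal K$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[-1,c_0]$ and to $0$ on $[c_1,1]$. For rational $\beta>0$, put
$$S_0(x,c)=\tfrac12\chi(c)^2\|x-\bar x\|^2+\beta(1-c).$$

Consider the mirror flow of $S_0$, in which the dual vector has velocity $-\nabla S_0$. Its vector field is bounded and globally Lipschitz in the dual variables, because $h$ is strongly convex. Along the flow, $D_h(\bar x,x)$ has derivative $-\chi(c)^2\|x-\bar x\|^2$.

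While $c\le c_0$, the dual variable of $c$ increases at speed exactly $\beta$. This phase lasts for a time at least proportional to $1/\beta$, uniformly on $\mathcal K$. Outside $\mathcal B$, the distance $\|x-\bar x\|$ is bounded below. For small $\beta$, every trajectory from $\mathcal K$ therefore enters $\mathcal B$ during this phase, and it never leaves. The dual variable of $c$ always increases at speed at least $\beta$. Hence there is a time $T$ after which every such trajectory has $x\in\mathcal B$ and $c\ge(1+c_1)/2$.

Fix an integer $L\ge1/\alpha$. Approximate $\chi(c)/(1-c)^L$ in $C^1[-1,1]$ by a rational polynomial $Q$, and put
$$S=\Lambda\Big[\tfrac12(1-c)^{2L}Q(c)^2\|x-\bar x\|^2+\beta(1-c)\Big].$$
We choose first a large integer $\Lambda$, then $Q$, and then $\bar t$. For an accurate approximation, $\partial_cS\le-\Lambda\beta/2$ everywhere, since $\chi\chi'\le0$.

Mirror descent on $F+S$ is an Euler scheme with steps $\Lambda t_k$ for the mirror flow of $(F+S)/\Lambda$. The gradient of this function is uniformly close to $\nabla S_0$. By Gronwall's inequality, the iterates are as close as desired to the flow of $S_0$ up to time $T+1$. Let $k_0$ be the first index with $\Lambda\sum_{l<k_0}t_l\ge T$. Then $x^{k_0}\in\mathcal E$ and $c^{k_0}>c_1$.

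Up to $k_0$, we have $c^k\le c_2$ for some $c_2<1$ independent of $\Lambda$. The gap is then at least $(1-c_2)\Lambda\beta/2$, which exceeds $1$ for large $\Lambda$.

After $k_0$, the dual variable of $c$ is positive and grows by at least $t_k\Lambda\beta/2$ per step. Thus $c^k>c_1$ and
$$1-c^k\le C\Big(1+\sum_{l=k_0}^{k-1}t_l\Big)^{-\alpha},$$
with $C$ independent of $Q$. On $[c_1,1]$, the polynomial $Q$ can be made arbitrarily small. This gives the bound on $\nabla_xS$. ∎

## Appendix D. A search that tolerates decaying errors

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14]: for every recursively enumerable $\mathcal H$, there is a polynomial $P$ with integer coefficients such that
$$N\in\mathcal H\iff P(N,n)=0\text{ for some }n\in\mathbb Z^m.$$

### D.1. An exact search

The next lemma combines Richardson's reduction [15] with the standard conversion of elementary functions into polynomial differential equations [13], followed by a compactification in the spirit of [7]. We include a proof of the form we need.

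**Lemma 13.** *There are a rational polynomial vector field $W$, a rational affine map $\omega\mapsto Z_\omega$, a coordinate $I$ of the state, and a constant $A$ with the following properties. We have $I(Z_\omega)=0$ for all $\omega$. For each $N\ge1$, the solution of $Z'=W(Z)$ with $Z(0)=Z_{1/N}$ satisfies $\|Z\|\le A$ and $I\ge0$ on $[0,\infty)$. If $N\notin\mathcal H$, then $I\le\frac12$ throughout. If $N\in\mathcal H$, then $I>0.95$ at some time.*

**Proof.** *A real test for integer solutions.* Let $D\ge1$ bound the degree of $P$. For $\nu=(\nu_0,\dots,\nu_m)$, define the polynomial
$$\widehat P(N,\nu)=\nu_0^D\,P(N,\nu_1/\nu_0,\dots,\nu_m/\nu_0).$$
Choose an integer polynomial $H$ such that $H(N,\nu)\ge10(1+\|\nabla_\nu\widehat P(N,\nu')\|_1)$ whenever $\|\nu'-\nu\|_\infty\le1$. A large multiple of a power of $1+N^2+\|\nu\|^2$ will do. Put
$$E=\widehat P^2+(\nu_0-3)^2+H^2\sum_{i=0}^m\sin^2\nu_i.$$

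If $P(N,n)=0$, then $E=(\pi-3)^2<0.03$ at $\nu=\pi(1,n)$. Conversely, suppose that $E<1$. Then each $\nu_i$ is within $\pi/(2H)$ of some $\pi n_i$ with $n_i\in\mathbb Z$, and $n_0=1$. Hence
$$\pi^D|P(N,n_1,\dots,n_m)|\le1+\pi/20<\pi,$$
so this integer value of $P$ is zero. Thus $E\ge1$ everywhere when $N\notin\mathcal H$.

*A dense curve.* Let $\mathsf a(s)=s\sin s$ and $\mathsf b(s)=s\sin s^3$. Given real numbers $x_1,x_2$, take a large $s_0$ with $\mathsf a(s_0)=x_1$. On $[s_0,s_0+3s_0^{-2}]$, the function $\mathsf a$ changes by $O(1/s_0)$, while $s^3$ increases by more than $2\pi$. So $\mathsf b$ takes the value $x_2$ there. By induction, the curve
$$\nu_i(s)=\mathsf a(\mathsf b^{\circ i}(s)),\qquad0\le i\le m,$$
approaches every point of $\mathbb R^{m+1}$ at arbitrarily large times. Along this curve, define
$$J=\frac1{1+s^2(1+E)},\qquad I=s^2J\in[0,1].$$
Then $I\le\frac12$ always if $N\notin\mathcal H$, and $I>0.95$ at some time if $N\in\mathcal H$.

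*A polynomial system.* Let $Y$ consist of $N$, $s$, $J$, and the sine and cosine of every argument of a sine used above. Each argument is a polynomial in $s$ and in sines of earlier arguments, and it vanishes at $s=0$. The chain rule gives
$$Y'=W_1(Y),\qquad I'=W_2(Y),\qquad Y(0)=(N,Y^0),\qquad I(0)=0.$$
Here $W_1,W_2$ have integer coefficients, and $Y^0$ is a fixed vector of zeros and ones.

*Compactification.* Let $D'$ exceed the degrees of $W_1$ and $W_2$. For $Q=(Q_0,\bar Q)$, put $U(Q)=(0,Q_0^{D'}W_1(\bar Q/Q_0))$. Define a polynomial field on $Z=(Q,I)$ by
$$Q'=\|Q\|^2U(Q)-\langle Q,U(Q)\rangle Q,\qquad I'=\|Q\|^2Q_0^{D'-1}W_2(\bar Q/Q_0),$$
and let $Z_\omega=(\omega,1,\omega Y^0,0)$.

The flow preserves $\|Q\|$ and the positivity of $Q_0$. For $\omega=1/N$, the pair $(\bar Q/Q_0,I)$ follows the preceding system at speed $\|Q\|^2Q_0^{D'-1}$. This speed is bounded above. It is bounded below on compact intervals of $s$, because $Q_0=\|Q\|/\|(1,Y)\|$. The time change therefore maps $[0,\infty)$ onto itself, and the claims follow. ∎

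### D.2. Restarts

An arbitrarily small initial error can eventually corrupt this search. We therefore repeat it from the beginning, each time for longer and with smaller errors. The use of two alternating gates goes back to Branicky [6]. Here their phases grow in length, and their leakage decays exponentially.

**Lemma 14.** *There are rational polynomial fields $V_\omega$, affine in $\omega$, a point $\zeta^0$, a coordinate $I$, and $\delta>0$ with the following properties. All $\delta$-solutions of $(V_{1/N},\zeta^0)$, for all $N\ge1$, lie in one bounded set and satisfy $I\ge-0.05$. Moreover:*

1. *If $N\notin\mathcal H$, then $I\le0.55$ throughout.*
2. *If $N\in\mathcal H$ and the $\delta$-solution is defined on $[0,\infty)$, then $I\ge0.9$ on arbitrarily late intervals of length $2$.*

**Proof.** With $W$ and $Z_\omega$ from Lemma 13, define $V_\omega$ by
$$\begin{gathered}\mu'=-\mu^2,\qquad(\kappa_1,\kappa_2)'=\mu(-\kappa_2,\kappa_1),\qquad\gamma_\pm'=\tfrac14\gamma_\pm(1-\gamma_\pm)\big(\pm(\kappa_1-\kappa_2)-\tfrac12\big),\\Z'=\lambda\gamma_+W(Z)+\gamma_-(Z_\omega-Z).\end{gathered}$$
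We will choose a small rational $\lambda>0$, then a large $T_0$, and finally a small $\delta$.

*The gates.* Put $T=T_0+\tau$ and $\vartheta=\pi+\log(T/T_0)$. Write $L_\pm=\log(\gamma_\pm/(1-\gamma_\pm))$. The first three equations have the exact solution
$$\mu=1/T,\qquad\kappa=(\cos\vartheta,\sin\vartheta),\qquad L_\pm=\tfrac T4\big(\pm\cos\vartheta-\tfrac12\big).$$
Let $\zeta^0$ consist of its initial value and $Z_0$.

Consider a $\delta$-solution. Here $o(1)$ is uniform in $\tau$ as $\delta\to0$ with $T_0$ fixed. From $(1/\mu)'=1+O(\delta e^{-\tau}\mu^{-2})$, a continuity argument gives $1/\mu=T+o(1)$. Hence $\int|\mu-1/T|\,d\tau=o(1)$. Rotations preserve norms, so $\kappa=(\cos\vartheta,\sin\vartheta)+o(1)$.

As long as $|L_\pm|\le T/2$, the derivative $L_\pm'$ differs from its exact value by $o(1)+O(\delta e^{-\tau}e^{T/2})$. For small $\delta$, the accumulated error in $L_\pm$ is at most $T/32$. The exact values have modulus at most $3T/8$, so the bound $|L_\pm|\le T/2$ persists. In particular, $0<\gamma_\pm<1$, and
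$$\pm\cos\vartheta\le0\ \Rightarrow\ \gamma_\pm\le e^{-T/16},\qquad\pm\cos\vartheta\ge0.7\ \Rightarrow\ \gamma_\pm\ge\tfrac12.$$
We also require $\delta\le e^{-T_0/16}$.

For $n\ge1$, let $T_n$ be the value of $T$ at which $\vartheta=2\pi n-\pi/2$. We work as long as $\|Z\|\le A+1$. Let $L$ be a Lipschitz constant of $W$ on this ball. The constants below are independent of $N$, $T_0$ and $\lambda\le1$.

*Reset phases.* On $[\max(T_0,e^{-\pi}T_n),T_n]$, we have $\cos\vartheta\le0$ and $T\ge T_n/24$. Hence
$$Z'=\gamma_-(Z_\omega-Z)+O(e^{-T/16}).$$
Thus $Z$ stays within $O(e^{-T_n/384})$ of the segment joining $Z_\omega$ to its value at the start of the phase. On $[e^{-\pi/2}T_n,e^{-\pi/4}T_n]$, whose length excee$T_n/5$, we have $\gamma_-\ge\frac12$. At the end of the phase, therefore,
$$\|Z-Z_\omega\|=O(e^{-T_n/384}).$$

*Search phases.* On $[T_n,e^\pi T_n]$, we have
$$Z'=\lambda\gamma_+W(Z)+O(e^{-T/16}).$$
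Compare $Z$ with the exact solution of Lemma 13, evaluated at time $\lambda\int_{T_n}^T\gamma_+$. By Gronwall's inequality, their distance is
$$O\big(e^{-T_n/384+24\lambda LT_n}\big).$$

Choose $\lambda$ so that $24\lambda L\le1/800$ and $\lambda\|W\|\le1/200$ on the ball. For large $T_0$, the errors in both phases are at most $0.01$, and $|I'|\le0.01$ during search phases. Enlarging $A$ if necessary, we may assume $\|Z_0\|\le A$. By induction over the phases, $Z$ remains within $0.02$ of the convex hull of $Z_0$ and the exact orbit. This justifies the bound $\|Z\|\le A+1$. It also proves boundedness, the lower bound on $I$, and part 1.

The integral $\int\gamma_+$ over the $n$th search phase tends to infinity. If $N\in\mathcal H$, every sufficiently late search phase therefore takes $I$ from at most $0.01$ to at least $0.94$. Since $|I'|\le0.01$, part 2 follows. ∎

## Appendix E. Proof of main results

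### E.1. Proof of Theorem 5

Take $G$ and $\mathcal E$ from Appendix B.2, with $C_0=1$ and small $a_*$. Since $a_0>a_*/2$ on $\mathcal E$, Proposition 11(a) gives $\varepsilon\in(0,\frac12]$ such that, whenever that proposition applies,
$$\frac{\varepsilon}{1+\sum_{l<k}t_l}\le a_k^{p+2}\le a_k^{12}.\tag{E.1}$$
Apply Lemma 12 with this $\varepsilon$, and put $f=G+S$. There are $d+1=m+3$ discs and $d+5=m+7$ segments. Decrease $\bar t$ so that (2.2) holds.

Up to the entry time $k_0$, the gap is at least $1$. Renumber the iterates so that $k_0=0$. By induction and (E.1), the perturbation $\xi^k=\nabla_xS$ satisfies the hypothesis of Proposition 11 at every step. Hence $\tau_k\to\infty$, $a_k\to0$ and $\theta_k\to0$. Part 2 follows from Proposition 11(b), with $\Pi$ given by the first $m$ coordinates of $\Phi(z)$.

At each step, Proposition 11(c) supplies $i$ with $\ell_i(z^k)\le-\frac13$. Moving only $b_i$ to $1$ shows that
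$$\operatorname{Gap}(x^k)\ge\big(2-O(a_k^{12})\big)\big(\tfrac13-a_k^{12}\big)\ge\tfrac12.\tag{E.2}$$

At an accumulation point, $\|x_j\|=1$, $u_j=0$, $b_i=-1$, $c=1$ and $z\in K$. Only $z$ varies on the smallest face containing this point, and $\nabla_zf=0$ at the point. By (E.2) and continuity, its gap is positive. It is therefore spurious. ∎

### E.2. Proof of Theorem 7

**The objective.** Apply Appendix B.2 to the fields $V_\omega$ of Lemma 14, using one map $\Phi$ for all $\omega=1/N$. We obtain polynomials $G_\omega$ that are affine in $\omega$ and have rational coefficients. All constants are uniform in $N$. Write $I(z)$ for the coordinate $I$ of $\Phi(z)$.

Add a segment $b_0$ with dual variable $\eta$, and put $\mathsf e=(1+b_0)/2\in[0,1]$. This is the exit coordinate. Define
$$H_\omega=\Gamma+G_\omega+u_0^{10}\,\mathsf e\,\big(\tfrac34-I(z)\big),\qquad F_\omega=(1-\mathsf e^2)H_\omega.$$
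Choose the integer $\Gamma\ge2$ so large that $H_\omega\ge2+\max|\partial_{\mathsf e}H_\omega|$ on the whole feasible set, for all $\omega\in[0,1]$. Then $F_\omega\ge0$, and
$$\partial_{b_0}F_\omega=\tfrac12(1-\mathsf e^2)u_0^{10}\big(\tfrac34-I(z)\big)-\mathsf eH_\omega\le-1\qquad\text{whenever }\mathsf e\ge\tfrac12.\tag{E.3}$$

At a regular state, the gradient of $H_\omega-G_\omega$ is $O(a^9)$. Fix $C_0$ to be the corresponding constant plus $2$. Then choose $a_*$ small, and choose $\varepsilon$ as in (E.1). Apply Lemma 12 to the family $F_\omega$ and the open set
$$\mathcal E'=\{\text{states in }\mathcal E\text{ with }\eta<-a^{9-p}\}.$$
Put $f_N=F_{1/N}+S$. This has the required form. It is nonnegative and vanishes when $\mathsf e=c=1$, so its minimum is $0$. Decrease $\bar t$ so that (2.2) holds for every $N$.

**The dynamics before exit.** Fix a run. Up to its entry into $\mathcal E'$, the gap is at least $1$. Renumber the iterates so that entry occurs at $k=0$.

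While $\mathsf e_k<\frac12$, the dual variables of the blocks of $G_\omega$ change by $-\tilde t_k(\nabla G_\omega+\xi^k)$, where
$$\tilde t_k=(1-\mathsf e_k^2)t_k\in[\tfrac34t_k,t_k].$$
Here $\xi^k$ consists of the corresponding components of $\nabla(H_\omega-G_\omega)+\nabla S/(1-\mathsf e_k^2)$. By induction and (E.1), $\|\xi^k\|\le C_0a_k^9$. Proposition 11 thus applies with steps $\tilde t_k$. The exit variable satisfies
$$\eta_{k+1}-\eta_k=\tfrac12\tilde t_ka_k^{10}\big(I(z^k)-\tfrac34+O(a_k^2)\big)+t_k\mathsf e_kH_\omega.\tag{E.4}$$

**Case $N\notin\mathcal H$.** We show by induction that $\eta_k\le-a_k^{9-p}$. This holds at entry. If it holds through index $k$, then $\mathsf e_k=O(a_k^{12})$. Lemma 14 and Proposition 11(b) give $I(z^k)\le0.55+O(a_k)$. For small $a_*$, equation (E.4) yields
$$\eta_{k+1}\le\eta_k-t_ka_k^{10}/20.$$
On the other hand,
$$a_{k+1}^{9-p}-a_k^{9-p}=O(\theta_ka_k^{9-p})=O(t_ka_k^{11}).$$
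This completes the induction.

Proposition 11 now applies forever, and $a_k\to0$. The estimate (E.2) remains valid after inserting the factor $1-\mathsf e_k^2=1-O(a_k^{24})$. At every accumulation point, $\mathsf e=0$, and the argument of Appendix E.1 shows that the point is spurious. Finally, $f_N(x^k)\to\Gamma$. By (2.2), every objective value along the run is at least $\Gamma\ge1$.

**Case $N\in\mathcal H$.** Suppose that $\mathsf e_k<\frac12$ for all $k\ge0$. Equivalently, $\eta_k<0$ for all $k\ge0$. Proposition 11 then gives a $\delta$-solution $\zeta$ on $[0,\infty)$. Drop the nonnegative last term of (E.4), sum, and use Proposition 11(a). For small $a_*$,
$$\eta_k\ge\eta_0+\tfrac12a_0^{8-p}\int_0^{\tau_k}e^{(p-8)\tau}\big(I(\zeta(\tau))-0.8\big)\,d\tau.$$

By Lemma 14, and because $\theta_k\to0$, there are arbitrarily large $k$ such that $I\ge0.9$ on $[\tau_k-1,\tau_k]$. Also $I\ge-0.05$ everywhere. For these $k$, since $p-8\ge13$, the integral is at least
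$$\frac{e^{(p-8)\tau_k}}{p-8}\big(0.1(1-e^{-13})-e^{-13}\big).$$
This tends to $+\infty$, which contradicts $\eta_k<0$.

Hence $\mathsf e_k\ge\frac12$ at some step after entry. From then on, (E.3) and $\|\nabla_xS\|\le\varepsilon\le\frac12$ give $\eta_{k+1}\ge\eta_k+t_k/2$, whatever the other coordinates do. Thus $\mathsf e_k\to1$. Lemma 12 gives $c^k\to1$, so $f_N(x^k)\to0$. Every accumulation point is a global minimizer, and therefore $\operatorname{Gap}(x^k)\to0$. ∎

### E.3. Proof of Corollary 8

Apply Theorem 7 to the Shannon profile, for which $\rho=\tanh$, with $\mathcal K=\{0\}$. Fix a rational $t\in(0,\bar t]$. Let $\mathcal X$ have $\bar n$ blocks, and work on $(\mathbb R^2)^{\otimes\bar n}$, so that $n=2^{\bar n}$.

Let $A_{j,1}$ and $A_{j,2}$ act on the $j$th tensor factor as
$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
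and as the identity on the other factors. Omit $A_{j,2}$ when block $j$ is a segment. Define the linear map $\mathcal A(X)=(\operatorname{tr}XA_{j,i})_{j,i}$.

Partial traces of density matrices are density matrices, so $\mathcal A$ maps the set of density matrices into $\mathcal X$. Tensor products show that it is onto. Put $F_N=f_N\circ\mathcal A$. Then $F_N$ has minimum $0$, and its gap at $X$ equals the gap of $f_N$ at $\mathcal A(X)$.

Let $(x^k,y^k)$ be the run on $f_N$ from $0$ with constant step $t$. We claim that
$$X^k=\frac{\exp(\mathcal A^*y^k)}{\operatorname{tr}\exp(\mathcal A^*y^k)}.$$
This holds for $k=0$. Suppose it holds at $k$. Operators on different tensor factors commute, so $X^k$ is a tensor product. Its $j$th factor represents the point $\tanh(\|y_j^k\|)\,y_j^k/\|y_j^k\|=x_j^k$. Hence $\mathcal A(X^k)=x^k$ and $\nabla F_N(X^k)=\mathcal A^*\nabla f_N(x^k)$. The claim at $k+1$ follows from (2.1).

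The two runs therefore have identical objective values and gaps. Finally, $\mathcal A$ maps the smallest face containing $X$ into the smallest face containing $\mathcal A(X)$. So $X$ is spurious whenever $\mathcal A(X)$ is. ∎

## Appendix F. An example of motion near spurious stationary points

**Example 2 (Lorenz system).** Let
$$V(\zeta)=\big(10(\zeta_2-\zeta_1),\ 28\zeta_1-\zeta_2-\zeta_1\zeta_3,\ \zeta_1\zeta_2-\tfrac83\zeta_3\big).$$
The derivative of $\zeta_1^2+\zeta_2^2+(\zeta_3-38)^2$ along $V$ is
$$-20\zeta_1^2-2\zeta_2^2-\tfrac{16}3\zeta_3(\zeta_3-38).$$
Outside a large ball, this negative quadratic dominates the effect of any perturbation of norm at most $\delta$. All $\delta$-solutions from a given initial point therefore stay in one bounded set.

Theorem 5 gives a polynomial on $\mathbb D^6\times[-1,1]^{10}$ on which mirror descent has convergent objective values and a summable Bregman residual. Three affine functions of its iterates follow the Lorenz flow, with an error that tends to zero on time windows of any fixed length. None of its accumulation points is stationary.
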